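\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A short convergence proof for the stochastic multi-objective
trust region method SMOP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider SMOP, the trust region method of Kreji\'c, Krklec Jerinki\'c and
Rute\v{s}i\'c for multi-objective problems whose criteria are available only
through random models. Its authors showed that the Pareto criticality measure
tends to zero almost surely along the iterates. We give a short, self-contained
proof of this theorem. The Borel--Cantelli lemma removes the randomness, a
telescoping sum shows that the radii are square summable, and a two-line
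induction bounds the criticality measure by a multiple of the current radius.
No martingales, subsequences or intermediate $\liminf$ result are needed. The
proof also shows that the criticality measure is square summable, and it uses
neither bounded iterates nor independence of the models.
\end{abstract}

\section{Introduction}

In multi-objective optimization several criteria are to be made small at the
same time. The unconstrained problem reads
\begin{equation}\label{mop}
\min_{x\in\R^n}\,(f_1(x),\dots,f_q(x))^T,
\end{equation}
with smooth functions $f_i:\R^n\to\R$. The criteria rarely share a minimizer, so
descent methods look for Pareto critical points, where no direction is a descent
direction for all of them. These points are the zeros of a marginal function
$\omega$, which reduces to the norm of the gradient when $q=1$, see \cite{FS}.

Deterministic trust region methods for \eqref{mop} are studied in \cite{VOS,TE},
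and trust region methods with random models for $q=1$ in \cite{BSV,CMS}. The SMOP
method of Kreji\'c, Krklec Jerinki\'c and Rute\v{s}i\'c \cite{SMOP} joins these two
lines of work. Each $f_i$ has its own random model, which is fully linear except
with a probability that is summable over the iterations. The main result,
\cite[Theorem 6]{SMOP}, is that the iterates satisfy $\omega(X_k)\to0$ almost
surely. Its proof, the only one we know of, has four stages. A Lyapunov function
and the Robbins--Siegmund theorem give square summability of the radii. A
comparison with a submartingale gives $\liminf_k\omega(X_k)=0$. A second drift
estimate shows that the radii are summable over the iterations at which $\omega$
is large. Finally, $\omega(X_k)$ is shown not to cross an interval
$[\epsilon,2\epsilon]$ infinitely often.

A shorter treatment of the randomness is known for scalar problems. If the
failure probabilities are summable, the Borel--Cantelli lemma makes all
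sufficiently late iterations accurate, and deterministic arguments apply from
then on. This device is used by Shashaani, Hashemi and Pasupathy \cite{SHP} and is
developed systematically by Shashaani, Cartis and Dzahini \cite{SCD}. We take it
from there. It still leaves the deterministic theory, which classically comes in
two parts. The radius is bounded below by a multiple of the \emph{smallest
gradient norm seen so far}, and this yields a $\liminf$ result. The full limit
then requires the crossing argument \cite[Theorem 6.4.6]{CGT}. A recent account
of this scheme is given in \cite{RB1}.

The crossing argument can be avoided when the step parameter controls the
\emph{current} gradient at every iteration. Derivative-free line search methods
have this property, see \cite{BKLL}, and \cite{DLL} for a stochastic version. It is
also built into trust region methods that define the radius as a multiple of the
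gradient norm \cite{CLR}. For such methods square summability of the gradients is
obtained in \cite[Corollary 3.3]{RB2}. SMOP has no line search, and it updates the
radius by fixed factors.

\subsection{Contributions}

We observe that the radius of SMOP nevertheless controls the current value of
$\omega$. Once the models are accurate, a step is rejected only if $\omega$ is at
most a multiple of the radius. An accepted step may increase $\omega$, but only by
a multiple of the radius, and the enlargement of the radius absorbs this
increase. Hence an inequality $\omega(x_k)\le K\delta_k$ passes from each iteration
to the next. This one induction replaces both the $\liminf$ theorem and the
crossing argument, so the proof is also shorter than the combination of the
Borel--Cantelli lemma with the classical theory. The other ingredients are
standard. We prove all of them here, except for the Borel--Cantelli lemma itself.

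The result, Theorem \ref{main}, contains \cite[Theorem 6]{SMOP}. Its hypotheses
are weaker, and its conclusion is $\sum_k\omega(X_k)^2<\infty$ almost surely.

\section{Preliminaries}

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and the
index $i$ ranges over $1,\dots,q$. For vectors $u_1,\dots,u_q\in\R^n$ put
$$
W(u_1,\dots,u_q)=-\min_{\|d\|\le1}\max_i\,\langle u_i,d\rangle\ \ge 0 .
$$
The marginal function and the scalarization of \eqref{mop} are
$$
\omega(x)=W(\nabla f_1(x),\dots,\nabla f_q(x)),\qquad \phi(x)=\max_i f_i(x).
$$
The presence of several objectives affects the analysis only through the
inequalities
\begin{align}
|\max_i a_i-\max_i b_i|&\le\max_i|a_i-b_i|,\label{max}\\
|W(u_1,\dots,u_q)-W(v_1,\dots,v_q)|&\le\max_i\|u_i-v_i\|.\label{W}
\end{align}
The first is immediate. For the second, replacing $u_i$ by $v_i$ changes each
$\langle u_i,d\rangle$ with $\|d\|\le1$ by at most the right-hand side, and this
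bound survives taking the maximum over $i$ and the minimum over $d$.

At iteration $k$ the method has a point $x_k$ and a radius $\delta_k>0$. For each
$i$ it draws an approximation $\tilde f_{k,i}$ of $f_i$, an approximate gradient
$g_{k,i}$ at $x_k$ and a symmetric matrix $H_{k,i}$. These define the models
\begin{equation}\label{model}
\tilde m_{k,i}(d)=\tilde f_{k,i}(x_k)+\langle g_{k,i},d\rangle
+\tfrac12\langle d,H_{k,i}d\rangle,
\qquad \tilde m_k(d)=\max_i\tilde m_{k,i}(d),
\end{equation}
and the quantities
$$
\tilde\phi_k=\max_i\tilde f_{k,i},\qquad
\tilde\omega_k=W(g_{k,1},\dots,g_{k,q}),\qquad
\beta_k=1+\max_i\|H_{k,i}\|.
$$
In \cite{SMOP}, $\tilde\omega_k$ is written $\omega_m(x_k)$. Note that
$\tilde m_k(0)=\tilde\phi_k(x_k)$.

\begin{definition}\cite[Definition 6.1]{CSV}.
The model $\tilde m_{k,i}$ is called $(c_f,c_g)$ fully linear if, whenever
$\|d\|\le\delta_k$,
\begin{align}
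|f_i(x_k+d)-\tilde m_{k,i}(d)|&\le c_f\delta_k^2,\label{FLf}\\
\|\nabla f_i(x_k+d)-\nabla\tilde m_{k,i}(d)\|&\le c_g\delta_k.\label{FLg}
\end{align}
\end{definition}

The constants $c_f,c_g>0$ are fixed from now on. We call iteration $k$
\emph{accurate} if all of its $q$ models are $(c_f,c_g)$ fully linear.

\subsection{Stochastic framework}

The approximations are random, so the iterates are random vectors $X_k$ on a
probability space $(\Omega,\mathcal F,P)$. We keep lower case letters for values
along a single sample path. Let $I_{k,i}$ be the event that the model of $f_i$ at
iteration $k$ is $(c_f,c_g)$ fully linear, and let $\bar I_{k,i}$ be its complement.
The only probabilistic result we use is the first Borel--Cantelli lemma: if
countably many events have probabilities with a finite sum, then almost surely
only finitely many of them occur.

\section{Algorithm}

We recall the method, which we analyze without any change.

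\medskip
\noindent{\bf Algorithm 1.} \textit{(SMOP, \cite{SMOP})}
\begin{itemize}
\item[] Step 0. Choose $x_0\in\R^n$, $0<\delta_0<\delta_{\max}$, $\Theta>0$ and
$\gamma_1,\eta_1\in(0,1)$. Put $\gamma_2=1/\gamma_1$ and $k=0$.
\item[] Step 1. Draw the approximations and build the models \eqref{model}.
\item[] Step 2. Choose $d_k$ with $\|d_k\|\le\delta_k$ whose predicted decrease
satisfies
\begin{equation}\label{cauchy}
p_k:=\tilde m_k(0)-\tilde m_k(d_k)\ \ge\
\tfrac12\,\tilde\omega_k\min\{\delta_k,\tilde\omega_k/\beta_k\}.
\end{equation}
\item[] Step 3. Call the iteration \emph{successful} if
$$
\tilde\omega_k>\Theta\delta_k\qquad\text{and}\qquad
\rho_k:=\frac{\tilde\phi_k(x_k)-\tilde\phi_k(x_k+d_k)}{p_k}\ge\eta_1 .
$$
In that case put $x_{k+1}=x_k+d_k$ and
$\delta_{k+1}=\min\{\delta_{\max},\gamma_2\delta_k\}$. Otherwise put $x_{k+1}=x_k$
and $\delta_{k+1}=\gamma_1\delta_k$.
\item[] Step 4. Increase $k$ by one and return to Step 1.
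\end{itemize}

The ratio $\rho_k$ is needed only if $\tilde\omega_k>\Theta\delta_k$, and then
$p_k>0$. Step 2 can always be carried out by the usual Cauchy step. Indeed, let
$d^*$ attain the minimum that defines $\tilde\omega_k$, and let
$t=\min\{\delta_k,\tilde\omega_k/\beta_k\}$. For every $i$,
$$
\tilde m_{k,i}(td^*)\le\tilde m_k(0)-t\tilde\omega_k+\tfrac12t^2\beta_k
\le\tilde m_k(0)-\tfrac12t\tilde\omega_k ,
$$
so $d_k=td^*$ satisfies \eqref{cauchy}.

\section{Convergence analysis}

We first list the assumptions and compare them with those of \cite{SMOP}. Lemma
\ref{step} then describes a single accurate iteration, and Theorem \ref{main}
follows directly from it.

\begin{assumption}\label{A1}
Each $f_i$ is continuously differentiable, and $\inf\phi>-\infty$.
\end{assumption}

\begin{assumption}\label{A2}
There is a constant $c_b$ with $\beta_k\le c_b$ for all $k$.
\end{assumption}

\begin{assumption}\label{A3}
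There are constants $L$ and $c_a$ such that, for all $k$ and $i$, the function
$\tilde f_{k,i}$ has an $L$-Lipschitz gradient and
$\|\nabla\tilde f_{k,i}(x_k)-g_{k,i}\|\le c_a\delta_k$.
\end{assumption}

\begin{assumption}\label{A4}
There are $\alpha_k\in[0,1]$ with $\sum_k(1-\alpha_k)<\infty$ such that
$P(I_{k,i})\ge\alpha_k$ for all $k$ and $i$.
\end{assumption}

As in \cite{SMOP}, Assumptions \ref{A2} and \ref{A3} are imposed along the sample
paths. The parameter $\Theta$ is required to satisfy
\begin{equation}\label{theta}
\Theta\ge c_b\qquad\text{and}\qquad\Theta>4c_f .
\end{equation}

All of this follows from the hypotheses of \cite[Theorem 6]{SMOP}. Our
A\ref{A1}--A\ref{A3} are implied by Assumptions 1--3 of that paper. Its Assumptions
4 and 6 give $P(I_{k,i}\mid\mathcal F_k)\ge\alpha_k$ for a filtration
$\{\mathcal F_k\}$, and $\sum_k(1-\alpha_k^q)<\infty$. Taking expectations and using
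$1-\alpha_k\le1-\alpha_k^q$, we get A\ref{A4}. Its condition on the parameters
includes $\Theta\ge\max\{c_b,5c_f\}$, which implies \eqref{theta}. We do not use its
remaining hypotheses, such as bounded iterates, conditional independence of the
models, bounded Hessians of the $f_i$, and a further lower bound on $\Theta$.

Parts a) and b) of the next lemma are standard trust region estimates, whose
counterparts are found in \cite[Lemmas 4--7]{SMOP}. Define the positive constants
$$
c_1=\frac\Theta2-2c_f,\qquad
c_2=c_g+\max\Big\{\Theta,\frac{L+2c_a+c_b}{1-\eta_1}\Big\},\qquad
c_3=2c_g+c_b .
$$

\begin{lemma}\label{step}
Let A\ref{A1}--A\ref{A3} and \eqref{theta} hold, and let iteration $k$ be accurate.
\begin{itemize}
\item[a)] If it is successful, then $\phi(x_k)-\phi(x_{k+1})\ge c_1\delta_k^2$.
\item[b)] If it is unsuccessful, then $\omega(x_k)\le c_2\delta_k$.
\item[c)] In both cases, $\omega(x_{k+1})\le\omega(x_k)+c_3\delta_k$.
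\end{itemize}
\end{lemma}

\begin{proof}
Since $\Theta\ge\beta_k$, condition \eqref{cauchy} gives
\begin{equation}\label{pred}
p_k\ge\tfrac12\tilde\omega_k\delta_k\qquad\text{whenever}\quad
\tilde\omega_k>\Theta\delta_k .
\end{equation}

a) By \eqref{max} and \eqref{FLf} at $d=0$ and $d=d_k$, and then by \eqref{pred},
$$
\phi(x_k)-\phi(x_k+d_k)\ge p_k-2c_f\delta_k^2\ge c_1\delta_k^2 .
$$

b) By \eqref{W} and \eqref{FLg} at $d=0$, we have
$\omega(x_k)\le\tilde\omega_k+c_g\delta_k$. This settles the case
$\tilde\omega_k\le\Theta\delta_k$. In the other case $\rho_k<\eta_1$. Taylor's
formula, A\ref{A2} and A\ref{A3} give
$|\tilde f_{k,i}(x_k+d_k)-\tilde m_{k,i}(d_k)|\le(\frac L2+c_a+\frac{c_b}2)\delta_k^2$
for each $i$. Using \eqref{pred}, the identity $\tilde m_k(0)=\tilde\phi_k(x_k)$ and
\eqref{max}, in this order, we obtain
$$
\tfrac12(1-\eta_1)\tilde\omega_k\delta_k\le(1-\rho_k)p_k
=\tilde\phi_k(x_k+d_k)-\tilde m_k(d_k)\le\tfrac12(L+2c_a+c_b)\delta_k^2 .
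$$
Hence $\tilde\omega_k\le(c_2-c_g)\delta_k$ in this case too.

c) Let $d=x_{k+1}-x_k$, so that $\|d\|\le\delta_k$. By \eqref{FLg} at $d$ and at $0$,
$$
\|\nabla f_i(x_{k+1})-\nabla f_i(x_k)\|\le2c_g\delta_k+\|H_{k,i}d\|\le c_3\delta_k
$$
for each $i$. Now apply \eqref{W}.
\end{proof}

We can now prove the main result. Square summability of the radii, which is the
middle step, is a familiar property of such methods \cite{CMS,SMOP}. The last step
is the induction announced in the introduction.

\begin{theorem}\label{main}
Let A\ref{A1}--A\ref{A4} and \eqref{theta} hold. Then, almost surely,
$$
\sum_{k=0}^\infty\omega(X_k)^2<\infty,\qquad\text{and in particular}\qquad
\lim_{k\to\infty}\omega(X_k)=0 .
$$
\end{theorem}

\begin{proof}
\emph{All late iterations are accurate.} By A\ref{A4},
$\sum_{k,i}P(\bar I_{k,i})\le q\sum_k(1-\alpha_k)<\infty$. By the Borel--Cantelli
lemma, almost every sample path has an index $k_0$ such that all iterations
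$k\ge k_0$ are accurate. Fix such a path.

\emph{The radii are square summable.} For $k\ge k_0$ we have
$$
\delta_{k+1}^2\le\gamma_1^2\delta_k^2
+\frac{\gamma_2^2}{c_1}\big(\phi(x_k)-\phi(x_{k+1})\big).
$$
This is an equality if iteration $k$ is unsuccessful. If it is successful, the
last term alone is at least $\gamma_2^2\delta_k^2\ge\delta_{k+1}^2$ by Lemma
\ref{step}\,a). Summing from $k_0$ to any $N\ge k_0$ gives
$$
(1-\gamma_1^2)\sum_{k=k_0}^N\delta_k^2\le\delta_{k_0}^2
+\frac{\gamma_2^2}{c_1}\big(\phi(x_{k_0})-\inf\phi\big),
$$
and so $\sum_k\delta_k^2<\infty$.

\emph{The radius controls the marginal function.} Since $\delta_k\to0$, there is
$k_1\ge k_0$ such that $\gamma_2\delta_k\le\delta_{\max}$ for all $k\ge k_1$. We claim
that
\begin{equation}\label{key}
\omega(x_k)\le K\delta_k\quad\text{for all }k\ge k_1,\qquad\text{where}\quad
K=\max\Big\{\frac{\omega(x_{k_1})}{\delta_{k_1}},\ \frac{c_2}{\gamma_1},\
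\frac{c_3}{\gamma_2-1}\Big\}.
\end{equation}
This holds for $k=k_1$. If it holds for some $k\ge k_1$, then parts b) and c) of
Lemma \ref{step} give, respectively,
\begin{align*}
\omega(x_{k+1})&=\omega(x_k)\le c_2\delta_k\le K\gamma_1\delta_k=K\delta_{k+1}
&&\text{if $k$ is unsuccessful,}\\
\omega(x_{k+1})&\le(K+c_3)\delta_k\le K\gamma_2\delta_k=K\delta_{k+1}
&&\text{if $k$ is successful.}
\end{align*}
This proves \eqref{key}, and therefore
$\sum_{k\ge k_1}\omega(x_k)^2\le K^2\sum_{k\ge k_1}\delta_k^2<\infty$.
\end{proof}

The function $\omega$ is continuous by \eqref{W} and A\ref{A1}. Thus, almost surely,
every accumulation point of the iterates is Pareto critical, and there is at
least one such point if the iterates are bounded. The theorem also gives a rate.
Since $\frac k2\min_{j\le k}\omega(X_j)^2\le\sum_{j\ge k/2}\omega(X_j)^2\to0$, we have
$$
\min_{j\le k}\omega(X_j)=o(k^{-1/2})\qquad\text{almost surely.}
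$$

\section{Conclusion}

We have derived the almost sure convergence of SMOP from the Borel--Cantelli
lemma, three estimates for a single iteration, a telescoping sum and the
induction \eqref{key}. The argument needs fewer hypotheses than the original one
and gives square summability of the marginal function. It relies on two features
of the setting of \cite{SMOP}. The first is that every successful iteration with a
small radius enlarges that radius by a fixed factor. Any $\gamma_2>1$ will do, as
the relation $\gamma_2=1/\gamma_1$ was never used. The second is summability of the
failure probabilities. The proof does not cover models that fail with a fixed
positive probability, as in \cite{BSV,CMS}, a case which also lies outside
\cite[Theorem 6]{SMOP}.

\end{document}
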